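# On sharp estimation and detection of Hölder and Sobolev functions of many variables

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* High-dimensional estimation, signal detection, sharp separation rates, Hölder ball, Sobolev ball, von Neumann entropy.

## Abstract

A function of $n$ variables and of integer smoothness $\sigma$ is observed either in white noise of level $\varepsilon=N^{-1/2}$ or, with Gaussian errors, at $N$ random points. The variables are independent, with a common smooth positive density on $[0,1]$. In the critical zone $n^{-1}\log N\to s\in(0,\infty)$ we find the sharp asymptotics of the minimax square risk and, for white noise, the sharp separation rates. The results hold for Sobolev and Hölder balls, with or without periodicity.

The risk is asymptotic to $(n\Lambda(s))^{-\sigma}$, and the squared separation rate is $(n\Lambda(2s))^{-\sigma}$. Here $\Lambda$ is the least Dirichlet energy of a density operator in one variable under a constraint on its von Neumann entropy. There are three constraints: one for Sobolev balls in white noise, one for Sobolev balls in regression, and one for Hölder balls. For Lebesgue measure the three values coincide in the periodic case and are all different in the non-periodic case.

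Outside the critical zone, for white noise and Lebesgue measure, Hölder and Sobolev balls have the same explicit sharp asymptotics, provided $n\to\infty$ and $\log n=o(\log N)$.

## 1 Statement of the problem

Let $\Omega$ be the interval $[0,1]$ or the circle $\mathbb R/\mathbb Z$ (the periodic case). Let $\mu$ be a probability measure on $\Omega$ with a positive $C^\infty$ density. Norms $\|\cdot\|_q$ and inner products of functions on $\Omega^n$ refer to the product measure $\mu^n$.

An unknown function $f\in\mathcal F_n\subset L_2(\mu^n)$ is observed in one of two models. The first is

$$X=f+\varepsilon\dot W,\qquad N:=\varepsilon^{-2},\tag{1}$$

where $\dot W$ is Gaussian white noise on $L_2(\mu^n)$. The second is the regression model

$$Y_i=f(x^{(i)})+\zeta_i,\qquad i=1,\dots,N,\tag{2}$$

where the observed points $x^{(i)}\sim\mu^n$ and the errors $\zeta_i\sim\mathcal N(0,1)$ are all independent. Limits are taken as $n,N\to\infty$, with $\mu$ and the smoothness fixed.

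In the estimation problem we study the minimax square risk

$$R^2=R^2(\mathcal F_n)=\inf_{\hat f}\sup_{f\in\mathcal F_n}\mathbf E_f\|\hat f-f\|_2^2 .$$

In the detection problem, which we consider in model (1), the quantity of interest is

$$\gamma=\inf_\psi\Big(\mathbf E_0\psi+\sup_{f\in\mathcal F_n,\ \|f\|_2\ge r_\varepsilon}\mathbf E_f(1-\psi)\Big),$$

where the infimum is over all tests. Following [8], we call $r^*$ a *sharp separation rate* if $\gamma\to0$ when $\liminf r_\varepsilon/r^*>1$, and $\gamma\to1$ when $\limsup r_\varepsilon/r^*<1$.

For ellipsoids, the sharp asymptotics are due to Pinsker [17] in estimation and to Ermakov [6] in detection. Ingster and Suslina [8] treated periodic Sobolev balls of growing dimension. They obtained one type of asymptotics for $n\ll\log N$ and another for $n\gg\log N$, and did not treat the zone $n\asymp\log N$. In the periodic case the problem amounts to counting lattice points. For that count in the critical zone see Mazo and Odlyzko [15], and for the related approximation numbers see [10]. Pinsker constants for kernel ellipsoids on spheres, with $N$ a power of $n$, are found in [14].

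Hölder balls are not ellipsoids, and the classical exact constants for them concern the sup-norm [9, 11]. For square loss and growing dimension, Bizeul and Klartag [2] found the risk over Lipschitz functions up to a constant factor. Their result covers Gaussian and uniform designs with $n^5<N<\exp(c\sqrt n\log n)$. Orders of the risk for Lipschitz maps of infinitely many variables with decaying variances are given in [13]. The asymptotic equivalence of (1) and (2) in [18] needs $\sigma>n/2$, so it is not available here.

Our aim is to find what determines the sharp asymptotics when the class need not be an ellipsoid and need not be translation invariant. The lattice count turns out to be replaced by an extreme problem for operators on $L_2(\mu)$.

Section 2 contains the results. Section 3 studies the extreme problems. Upper and lower bounds in the critical zone are proved in Sections 4 and 5, and the remaining theorems in Section 6.

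## 2 Main results

### 2.1 Sobolev and Hölder balls

Fix an integer $\sigma\ge1$. For $I=(i_1,\dots,i_j)\in\{1,\dots,n\}^j$ put $\partial_I=\partial_{i_1}\cdots\partial_{i_j}$ and $|\nabla^jf|^2=\sum_I(\partial_If)^2$, with weak derivatives. The Sobolev and Hölder balls are

$$\mathcal W_n=\{f:\|\nabla^jf\|_2\le1,\ 0\le j\le\sigma\},\qquad \mathcal H_n=\{f:\|\nabla^jf\|_\infty\le1,\ 0\le j\le\sigma\}.$$

No boundary conditions are imposed on the cube. For Lebesgue measure on the circle, $\|\nabla^\sigma f\|_2$ is the semi-norm (12) of [8]. For $\sigma=1$, the class $\mathcal H_n$ consists of the 1-Lipschitz functions bounded by 1.

We distinguish three cases.

- **(w)** $\mathcal F_n=\mathcal W_n$, in the white noise model (1).
- **(r)** $\mathcal F_n=\mathcal W_n$, in the regression model (2).
- **(h)** $\mathcal H_n\subset\mathcal F_n\subset\{f\in\mathcal W_n:\|f\|_q\le1\}$ for a fixed $q\in(2,\infty)$, in either model.

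Case (h) includes the Hölder ball, every $L_q$-Sobolev ball with $q>2$, and the set of functions in $\mathcal W_n$ bounded by 1.

### 2.2 Extreme problems

For a nonnegative trace class operator $A=\sum_ag_a\otimes g_a$ on $L_2(\mu^n)$, set

$$d_A=\sum_ag_a^2,\qquad \mathcal E_j(A)=\sum_a\|\nabla^jg_a\|_2^2,\qquad\mathcal E=\mathcal E_1 .$$

These quantities do not depend on the representation of $A$, and they are additive and monotone in $A$.

A *state* is such an operator $\rho$ with trace one. Its diagonal $d_\rho$ is a probability density with respect to $\mu^n$. If $p_a$ are the eigenvalues of $\rho$, put

$$S(\rho)=-\sum_ap_a\log p_a,\qquad D(\rho)=\int d_\rho\log d_\rho\,d\mu^n .$$

We call $\rho$ *flat* if $d_\rho\equiv1$, that is, if $D(\rho)=0$.

For $s>0$ consider three problems over states in **one** variable:

$$\begin{aligned}
\Lambda_{\rm w}(s)&=\min\{\mathcal E(\rho):S(\rho)\ge s\},\\
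\Lambda_{\rm r}(s)&=\min\{\mathcal E(\rho):S(\rho)+D(\rho)\ge s\},\\
\Lambda_{\rm h}(s)&=\min\{\mathcal E(\rho):S(\rho)\ge s,\ \rho\text{ flat}\}.
\end{aligned}\tag{3}$$

We shall see that these are convex problems and that the minima are attained and positive. The third has the form of the problems with prescribed density in the thermal density functional theory that goes back to Mermin [16].

Let $H$ be the operator of the form $\int(g')^2d\mu$. Denote its eigenvalues by $0=\lambda_0<\lambda_1\le\dots$ and its orthonormal eigenfunctions by $e_a$. Put

$$Z(t)=\sum_ae^{-t\lambda_a},\qquad k_t(x)=\sum_ae^{-t\lambda_a}e_a(x)^2,\qquad\rho_t=e^{-tH}/Z(t).$$

**Theorem 1.** *For $s>0$ one has $\Lambda_{\rm w}(s)=\max_{t>0}(s-\log Z(t))/t$. Let $t$ be the solution of $S(\rho_t)=s$. If $k_t$ is constant, the three values in (3) are equal. Otherwise*

$$\Lambda_{\rm r}(s)<\Lambda_{\rm w}(s)<\Lambda_{\rm h}(s).\tag{4}$$

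*For Lebesgue measure and every $s>0$, equality holds on the circle and (4) holds on the interval.*

The proof is given in Section 3.

### 2.3 Sharp asymptotics in the critical zone

We write $\Lambda$ for the function in (3) that corresponds to the case considered.

**Theorem 2 (estimation).** *Let $n^{-1}\log N\to s\in(0,\infty)$. In each of the cases (w), (r), (h),*

$$R^2\sim(n\Lambda(s))^{-\sigma}.$$

*These asymptotics are attained by linear estimators.*

**Theorem 3 (detection).** *Let $n^{-1}\log N\to s\in(0,\infty)$ in model (1). In cases (w) and (h),*

$$r^*=(n\Lambda(2s))^{-\sigma/2}$$

*is a sharp separation rate. It is attained by $\chi^2$-tests.*

The proofs are given in Sections 4 and 5. The estimators and tests come from a minimax argument and are not given in closed form.

### 2.4 Sharp asymptotics outside the critical zone

**Theorem 4.** *Consider model (1) and any classes with $\mathcal H_n\subset\mathcal F_n\subset\mathcal W_n$.*

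*(1) If $\log n=o(\log N)$ and $\log N=o(n)$, then*

$$R^2\sim\Big(\frac{\log(n/\log N)}{\lambda_1\log N}\Big)^{\sigma},$$

*and $2^{-\sigma/2}R$ is a sharp separation rate.*

*(2) If $\mu$ is Lebesgue measure, $n\to\infty$ and $n=o(\log N)$, then*

$$R^2\sim\Big(\frac e{2\pi n}\Big)^{\sigma}\varepsilon^{4\sigma/(2\sigma+n)},$$

*and $(e/2\pi n)^{\sigma/2}\varepsilon^{4\sigma/(4\sigma+n)}$ is a sharp separation rate.*

The proof is given in Section 6.

For periodic Sobolev balls and Lebesgue measure, where $\lambda_1=4\pi^2$, these are the formulas of [8]. They therefore hold for the much smaller Hölder balls as well. For Lebesgue measure, a diagonal argument in part (2) gives

$$\lim_{n\to\infty}\ \liminf_{\varepsilon\to0}\ R(\mathcal H_n)/R(\mathcal W_n)=1 .$$

### 2.5 Pure derivatives

The other semi-norm studied in [8] is $[f]_\sigma^2=\sum_k\|\partial_k^\sigma f\|_2^2$. Put $\mathcal V_n=\{f:\|f\|_2\le1,\ [f]_\sigma\le1\}$. Define $\Lambda^{(\sigma)}$ by (3), with the energy $\sum_a\|g_a^{(\sigma)}\|_2^2$ in place of $\mathcal E$.

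**Theorem 5.** *Let $n^{-1}\log N\to s\in(0,\infty)$. Take $\mathcal F_n=\mathcal V_n$ in cases (w) and (r), and $\mathcal F_n=\{f\in\mathcal V_n:|f|\le1\}$ in case (h). Then*

$$nR^2\to1/\Lambda^{(\sigma)}(s)\in(0,\infty].$$

*In model (1), if $\Lambda^{(\sigma)}(2s)>0$, then $(n\Lambda^{(\sigma)}(2s))^{-1/2}$ is a sharp separation rate.*

*On the interval, $\Lambda_{\rm h}^{(\sigma)}(s)>0$ for all $s>0$, whereas $\Lambda_{\rm w}^{(\sigma)}(s)>0$ if and only if $s>\log\sigma$. There $R(\mathcal V_n)\to1$ if $s<\log\sigma$.*

The proof is given in Section 6. Thus, for $\sigma\ge2$ on the cube, consistent estimation over $\mathcal V_n$ in white noise starts at $N=\sigma^{n+o(n)}$. For the functions in $\mathcal V_n$ bounded by 1, any exponential growth of $N$ suffices.

**Remark 2.1.** The gap between the two models can be large. For Lebesgue measure on the interval, $Z(t)\sim(4\pi t)^{-1/2}$ as $t\to0$. Hence $\Lambda_{\rm w}(s)\sim(2\pi/e)e^{2s}$ as $s\to\infty$. A rank one state whose diagonal is a narrow half-normal density at an endpoint has $\mathcal E\sim(\pi e/8)e^{2D}$. Therefore

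$$\limsup_{s\to\infty}\Lambda_{\rm r}(s)/\Lambda_{\rm w}(s)\le e^2/16 .$$

This example corresponds to functions concentrated near a corner of the cube that contains no design point.

## 3 Proof of Theorem 1

We first prove three lemmas that are also used later. The letter $C$ denotes constants that do not depend on $n$ and $N$.

**Lemma 3.1.** *The states on $L_2(\mu)$ with $\mathcal E\le c$ form a compact set in trace norm. On this set $S$ and $D$ are finite and continuous.*

**Proof.** We have $\mathcal E(\rho)=\operatorname{tr}\rho H$, and $\lambda_a\ge a^2/C$ for large $a$. This gives compactness. The eigenvalues of $\rho$ in decreasing order satisfy $\sum p_a\lambda_a\le c$. So $p_a=O(a^{-2})$ uniformly, and $S$ is continuous by dominated convergence.

By the Sobolev embedding, $d_\rho\le C(1+c)$. Since $\|d_\rho-d_{\rho'}\|_1\le\operatorname{tr}|\rho-\rho'|$, the function $D$ is continuous too. □

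A map $u:\Omega\to\ell_2$ with $\int|u|^2d\mu=1$ defines a state with kernel $\langle u(x),u(y)\rangle$. For this state $d_\rho=|u|^2$ and $\mathcal E(\rho)=\int|u'|^2d\mu$. Every state arises in this way.

Let $\Phi$ be the distribution function of $\mu$. The map

$$u=k^{-1/2}(\cos2\pi a\Phi,\ \sin2\pi a\Phi)_{1\le a\le k}\tag{5}$$

gives a flat state with finite energy and entropy $\log2k$. So the problems (3) are feasible, and by Lemma 3.1 their minima are attained. The minima are positive, since the only state of zero energy has $S=D=0$.

We use Lindblad's monotonicity theorem [12]. It says that the relative entropy $\operatorname{tr}\rho(\log\rho-\log\rho')$ is at least the Kullback–Leibler divergence between the laws that $\rho$ and $\rho'$ give to any measurement. Measure position on finite partitions and take the supremum over partitions. This gives

$$\operatorname{tr}\rho(\log\rho-\log\rho')\ \ge\ \int d_\rho\log(d_\rho/d_{\rho'})\,d\mu^n\ \ge\ 0.\tag{6}$$

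**Lemma 3.2.** *The functions $S$ and $S+D$ are concave on one-variable states of finite energy. For every state $\rho$ on $L_2(\mu^n)$ of finite energy there is a state $\bar\rho$ on $L_2(\mu)$ such that*

$$n\mathcal E(\bar\rho)=\mathcal E(\rho),\qquad nS(\bar\rho)-S(\rho)\ \ge\ D(\rho)-nD(\bar\rho)\ \ge\ 0.\tag{7}$$

**Proof.** For a mixture $\rho'=\sum c_i\rho_i$, average (6) over the pairs $(\rho_i,\rho')$. We obtain

$$S(\rho')-\sum c_iS(\rho_i)\ge\sum c_iD(\rho_i)-D(\rho')\ge0,$$

which proves concavity.

Next let $\rho_k$ be the partial trace of $\rho$ onto the $k$-th variable, and put $\bar\rho=n^{-1}\sum_k\rho_k$. Then $\mathcal E(\rho)=\sum_k\mathcal E(\rho_k)$, and $d_{\rho_k}$ is the $k$-th marginal of $d_\rho$. Apply (6) with $\rho'=\bar\rho^{\otimes n}$. Its left side is $nS(\bar\rho)-S(\rho)$, and its middle term is $D(\rho)-nD(\bar\rho)$. □

Call a state *regular* if $S>0$ and it is given by a smooth, nowhere vanishing map $u$ with values in a finite-dimensional space.

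**Lemma 3.3.** *In each of the problems (3), for every $b>\Lambda(s)$ there is a regular feasible state with $\mathcal E<b$ for which the entropy constraint is strict.*

**Proof.** Mix a minimizer with a small amount of the state (5), where $\log2k>s$. By concavity the constraint becomes strict and $S>0$. Flatness is preserved in case (h), and the energy stays below $b$.

Approximate the corresponding $u$ in $H^1(\Omega;\ell_2)$ by smooth finite-dimensional maps $v$, each having a small nonzero constant component. Replace $v$ by $v/\|v\|_2$, or by $v/|v|$ in case (h). In the latter case $|v|^2\to1$ in $H^1$ and uniformly, so the normalized maps still converge in $H^1$. The states converge in trace norm and their energies converge. Lemma 3.1 completes the proof. □

**Proof of Theorem 1.** Positivity of the relative entropy with respect to $\rho_t$ gives

$$S(\rho)\le t\mathcal E(\rho)+\log Z(t),$$

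with equality only for $\rho=\rho_t$. As $t$ grows, both $S(\rho_t)$ and $\mathcal E(\rho_t)$ decrease strictly and continuously from $\infty$ to $0$. This proves the formula for $\Lambda_{\rm w}$. It also shows that the state $\rho_t$ with $S(\rho_t)=s$ is the unique minimizer.

Suppose that $k_t$ is not constant. Then $\rho_t$ is not flat, so $\Lambda_{\rm h}(s)>\Lambda_{\rm w}(s)$ by uniqueness. Also $D(\rho_t)>0$, so $(S+D)(\rho_{t'})>s$ for some $t'>t$. Hence $\Lambda_{\rm r}(s)<\Lambda_{\rm w}(s)$.

Suppose that $k_t$ is constant, so that $k_t=Z(t)$. Then $\rho_t$ is flat and $\Lambda_{\rm h}(s)=\Lambda_{\rm w}(s)$. For a state $\rho$ of finite energy and $\eta>0$, put $V=\log(d_\rho+\eta)$. The Gibbs variational principle and the Golden–Thompson inequality [20, Ch. 8] give

$$S(\rho)-t\mathcal E(\rho)+\int d_\rho V\,d\mu\le\log\operatorname{tr}e^{-tH+V}\le\log\operatorname{tr}(e^{-tH}e^V)=\log\big((1+\eta)Z(t)\big).$$

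Letting $\eta\to0$ we get $S+D\le t\mathcal E+\log Z(t)$. Hence $\Lambda_{\rm r}(s)=\Lambda_{\rm w}(s)$.

For Lebesgue measure on the circle, $k_t$ is constant by translation invariance. On the interval, $k_t(x)=1+2\sum_{a\ge1}e^{-t\pi^2a^2}\cos^2\pi ax$ is not constant. □

## 4 Proof of Theorems 2, 3: upper bounds

Throughout this section $n^{-1}\log N\to s\in(0,\infty)$. A *weight* is a function $\omega\ge1$ on $\Omega^n$ with $\int\omega\,d\mu^n=O(1)$. In case (w) we allow only $\omega\equiv1$. The notation $A\le\delta\omega$ means that $\langle v,Av\rangle\le\delta\int\omega v^2d\mu^n$ for all $v$.

### 4.1 Two energy bounds

**Lemma 4.1.** *Let $A=A_n$ be nonnegative trace class operators with $\operatorname{tr}A\ge e^{-o(n)}$ and $A\le e^{-ns+o(n)}\omega$, where $\omega$ is a weight. In case (h) assume also that $\|d_A\|_{q/2}\le e^{o(n)}$. Then*

$$\liminf\ \mathcal E(A)/(n\operatorname{tr}A)\ge\Lambda(s).$$

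**Proof.** We may assume that $\mathcal E(A)<\infty$. Let $\rho=A/\operatorname{tr}A$ have eigenvalues $p_a$ and orthonormal eigenfunctions $g_a$. Then $\rho\le\delta\omega$ with $\delta=e^{-ns+o(n)}$.

Testing this inequality on $v=g_a/\omega$ gives $p_a\int g_a^2\omega^{-1}d\mu^n\le\delta$. By Jensen's inequality,

$$\log p_a\le\log\delta+\int g_a^2\log\omega\,d\mu^n .$$

Averaging with the weights $p_a$, we get

$$S(\rho)\ge ns-o(n)-\int d_\rho\log\omega\,d\mu^n .$$

The last integral vanishes in case (w). In all cases it is at most $D(\rho)+\log\int\omega\,d\mu^n=D(\rho)+O(1)$. In case (h), Jensen's inequality also gives

$$D(\rho)\le\frac q{q-2}\log\|d_\rho\|_{q/2}=o(n).$$

By (7), the one-variable state $\bar\rho$ therefore satisfies:

- $S(\bar\rho)\ge s-o(1)$ in case (w);
- $(S+D)(\bar\rho)\ge s-o(1)$ in case (r);
- $S(\bar\rho)\ge s-o(1)$ and $D(\bar\rho)\to0$ in case (h).

By Lemma 3.1, any subsequence with $\mathcal E(\bar\rho)\le c$ has a limit point which is feasible in (3) and has energy at most $c$. Since $\mathcal E(\bar\rho)=\mathcal E(A)/(n\operatorname{tr}A)$, the lemma follows. □

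Let $\mathcal C_n$ be the set of nonnegative operators $\Sigma$ with $\mathcal E_j(\Sigma)\le1$ for $0\le j\le\sigma$. In case (h) we require in addition that $\|d_\Sigma\|_{q/2}\le1$. This set is convex and contains $f\otimes f$ for all $f\in\mathcal F_n$. It is compact in trace norm, because the constraints are lower semicontinuous and the form $\|\nabla f\|_2^2$ has discrete spectrum.

**Lemma 4.2.** *If $Q=Q_n\in\mathcal C_n$ and $Q\le\omega/N$ for a weight $\omega$, then $\operatorname{tr}Q\le(1+o(1))(n\Lambda(s))^{-\sigma}$.*

**Proof.** We apply Lemma 4.1 to finite differences of $Q$.

Put $h=n^{-\sigma}$. For $y\in[0,1]$ let $T_yg(x)=g((1-h)x+hy)$ on the interval, and $T_yg(x)=g(x+hy)$ on the circle. These operators have norm at most $1+Ch$ in every $L_p(\mu)$, $p\ge1$. They satisfy $\|T_yg-g\|_2\le Ch\|g'\|_2$, and they commute with differentiation up to a factor $1-h$ or $1$. Put

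$$\Delta=h^{-1}(T_1-T_0)=J\partial,\qquad J=\int_0^1T_y\,dy .$$

Let $\Delta_i$ and $J_i$ act on the $i$-th variable. For $I$ of length $j<\sigma$ let $\Delta_I$ and $J_I$ be the corresponding products. Then $\Delta_I=(1-O(h))J_I\partial_I$, and so

$$\|\Delta_Ig-\partial_Ig\|_2\le Ch\big(\|\partial_Ig\|_2+\|\nabla\partial_Ig\|_2\big),\qquad\|\nabla\Delta_Ig\|_2\le(1+Ch)\|\nabla\partial_Ig\|_2 .$$

Hence the operators $A_j=\sum_I\Delta_IQ\Delta_I^*$, $0\le j<\sigma$, satisfy

$$(\operatorname{tr}A_j)^{1/2}=\mathcal E_j(Q)^{1/2}+O(h),\qquad\mathcal E(A_j)\le(1+Ch)\mathcal E_{j+1}(Q).\tag{8}$$

Each $h^j\Delta_I$ is a signed sum of $2^j$ operators $Tg=g\circ\varphi$. Here $\varphi$ is injective, and the image of $\mu^n$ under $\varphi$ has density $\kappa\le C$ with respect to $\mu^n$. Since $T^*v=\kappa\cdot(v\circ\varphi^{-1})$, we have $TQT^*\le C(\omega\circ\varphi)/N$. Also $d_{TQT^*}=d_Q\circ\varphi$.

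Let $\omega_j$ be the average of all the functions $\omega\circ\varphi$ that occur. It is a weight. By the Cauchy–Schwarz inequality,

$$A_j\le Cn^jh^{-2j}\omega_j/N,$$

and in case (h) also $\|d_{A_j}\|_{q/2}\le Cn^jh^{-2j}$. The factor $Cn^jh^{-2j}$ is $e^{o(n)}$.

It suffices to consider a subsequence on which $\operatorname{tr}Q\ge cn^{-\sigma}$ with $c>0$. If $\mathcal E_j(Q)\ge cn^{-\sigma}$, then $\operatorname{tr}A_j\sim\mathcal E_j(Q)$ by (8). Lemma 4.1 and (8) then give

$$\mathcal E_{j+1}(Q)\ge(1-o(1))\,n\Lambda(s)\,\mathcal E_j(Q).$$

By induction, $1\ge\mathcal E_\sigma(Q)\ge(1-o(1))(n\Lambda(s))^\sigma\operatorname{tr}Q$. □

### 4.2 Estimation problem

As in the quadratic hull argument of Donoho, Liu and MacGibbon [5], we use the fact that the risk of a linear estimator is controlled by $f\otimes f$.

For a continuous kernel $K$ on $\Omega^n\times\Omega^n$, take $\hat f=KX$ in model (1) and $\hat f=N^{-1}\sum_iY_iK(\cdot,x^{(i)})$ in model (2). The risk is at most $\mathcal R(K,f\otimes f)$, where

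$$\mathcal R(K,\Sigma)=\operatorname{tr}(I-K)\Sigma(I-K)^*+\frac1N\iint K(x,y)^2\,\omega_\Sigma(y)\,d\mu^n(x)\,d\mu^n(y).$$

Here $\omega_\Sigma=1$ in model (1) and $\omega_\Sigma=1+d_\Sigma$ in model (2). Both are weights.

The function $\mathcal R$ is convex in $K$. It is affine and continuous in $\Sigma$ on the compact convex set $\mathcal C_n$. Under these conditions Fan's minimax theorem [7] gives

$$\inf_K\max_{\Sigma\in\mathcal C_n}\mathcal R=\max_{\Sigma\in\mathcal C_n}\inf_K\mathcal R .$$

Fix $\Sigma$. Let $B$ be multiplication by the bounded function $N/\omega_\Sigma$, and put

$$U=\Sigma^{1/2},\qquad Q=U(I+UBU)^{-1}U,\qquad K=QB .$$

Then $(I-K)U=U(I+UBU)^{-1}$, and the second term of $\mathcal R$ equals $\operatorname{tr}QBQ$. Adding the two terms gives $\mathcal R(K,\Sigma)=\operatorname{tr}Q$. The kernel of $K$ can be approximated by continuous kernels in $L_2(\mu^n\otimes\omega_\Sigma\mu^n)$. So $\inf_K\mathcal R(K,\Sigma)\le\operatorname{tr}Q$.

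Now $Q\le\Sigma$, so $Q\in\mathcal C_n$. Also $B^{1/2}QB^{1/2}\le I$, so $Q\le\omega_\Sigma/N$. By Lemma 4.2 there are kernels $K$ with

$$\sup_{f\in\mathcal F_n}\mathcal R(K,f\otimes f)\le(1+o(1))(n\Lambda(s))^{-\sigma}.\tag{9}$$

This is the upper bound in Theorem 2.

### 4.3 Detection problem

Let $\Pi$ be an orthogonal projection of rank at most $M$, where $M\ge1$. The statistic $N\|\Pi X\|_2^2-\operatorname{rank}\Pi$ has mean $\theta=N\|\Pi f\|_2^2$ and variance at most $2M+4\theta$. By Chebyshev's inequality, the corresponding $\chi^2$-test gives $\gamma\to0$ whenever, for some $r$,

$$\sup_{f\in\mathcal F_n}\|f-\Pi f\|_2\le(1+o(1))r,\qquad M=o(N^2r^4),\qquad\liminf r_\varepsilon/r>1.\tag{10}$$

Take $r=(n\Lambda(2s))^{-\sigma/2}$. Apply (9) in model (1) with $N'=N^2n^{-4\sigma}$ in place of $N$, and hence with $2s$ in place of $s$. We obtain $K$ with

$$\sup_{f\in\mathcal F_n}\|f-Kf\|_2\le(1+o(1))r,\qquad\operatorname{tr}KK^*=o(N').$$

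Let $\Pi$ project onto the eigenvectors of $KK^*$ whose eigenvalues exceed $n^{-2\sigma}$. Its rank is $o(N'n^{2\sigma})=o(N^2r^4)$. Moreover,

$$\|f-\Pi f\|_2\le\|f-\Pi Kf\|_2\le\|f-Kf\|_2+n^{-\sigma}.$$

So (10) holds, which is the upper bound in Theorem 3. □

## 5 Proof of Theorems 2, 3: lower bounds

Let a finite-dimensional map $u$, possibly depending on $n$, define a state $\rho$ with eigenvalues $p_a$. With a standard Gaussian tensor $\xi$, put

$$F(x)=\langle\xi,\ u(x_1)\otimes\dots\otimes u(x_n)\rangle .\tag{11}$$

The covariance operator of $F$ is $\rho^{\otimes n}$.

Let $a_1,\dots,a_n$ be independent indices with law $(p_a)$. We call $M=M_n\to\infty$ *admissible* if

$$\mathbf P(p_{a_1}\cdots p_{a_n}\le1/M)\to1 .$$

For a fixed state and $0<\eta<S(\rho)$, the law of large numbers shows that $M=e^{n(S(\rho)-\eta)}$ is admissible. This is the typical subspace argument of Schumacher [19].

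### 5.1 Construction of the prior

Our prior is the metric projection of a Gaussian field onto a convex set. Wei, Wainwright and Guntuboyina [21] use such priors for cones.

**Lemma 5.1.** *Let $M$ be admissible and let $\mathcal G_n\subset\mathcal F_n$ be closed, convex and symmetric. Let $r=r_n>0$ be such that the $L_2$-distance from $F$ to $r^{-1}\mathcal G_n$ tends to zero in probability.*

*(a) If $Nr^2=o(M)$, then $R^2\ge(1-o(1))r^2$ in both models.*

*(b) The same bound holds in model (2) if all functions of $\mathcal G_n$ vanish outside one set of measure at most $\alpha$, and $N\alpha\log(1+r^2/\alpha)=o(M)$.*

*(c) If $N^2r^4=o(M)$ and $\limsup r_\varepsilon/r<1$, then $\gamma\to1$.*

**Proof.** Let $F^\circ$ be the component of $F$ in the eigenspaces of $\rho^{\otimes n}$ with eigenvalues at most $1/M$. Admissibility means that $\mathbf E\|F-F^\circ\|_2^2\to0$. Also $\operatorname{Var}\|F^\circ\|_2^2\le2/M$. Hence $\|F^\circ\|_2\to1$ in probability.

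Let $f$ be the point of $\mathcal G_n\cap\{\|\cdot\|_2\le r\}$ nearest to $rF^\circ$. Then $\|f\|_2/r\to1$ in probability.

The nearest point map is odd and 1-Lipschitz. So $\langle f,v\rangle$ is a centred function of $\xi$ with Lipschitz constant $r\|v\|_2M^{-1/2}$. Gaussian concentration [3, Theorem 5.5] gives

$$\mathbf E\exp\langle f,v\rangle\le\exp\big(r^2\|v\|_2^2/2M\big)\quad\text{for all }v.\tag{12}$$

We use the law of $f$ as the prior.

For (c), let $f'$ be an independent copy of $f$. Under the null hypothesis, the likelihood ratio of the mixture has second moment

$$\mathbf E\exp(N\langle f,f'\rangle)\le\exp(N^2r^4/2M)\to1 .$$

The prior probability of the alternative tends to one. Hence $\gamma\to1$.

For (a) and (b), we may assume that $\|\hat f\|_2\le r$. Let $\mathcal I$ be the mutual information between $f$ and the data. The variational formula for relative entropy and (12) give

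$$\beta\,\mathbf E\langle f,\hat f\rangle\le\mathcal I+\beta^2r^4/2M\quad\text{for all }\beta>0 .$$

Optimizing in $\beta$, we get

$$\mathbf E\|f-\hat f\|_2^2\ge\mathbf E\|f\|_2^2-2r^2\sqrt{2\mathcal I/M}.$$

In both models $\mathcal I\le Nr^2/2$, which proves (a). Under the assumption of (b), the Gaussian channel bound and Jensen's inequality give

$$\mathcal I\le\frac N2\int\log\big(1+\mathbf Ef(x)^2\big)\,d\mu^n(x)\le\frac{N\alpha}2\log(1+r^2/\alpha).\qquad\square$$

### 5.2 Sobolev balls

Fix $b>\Lambda(s)$, take a regular state $\rho$ from Lemma 3.3, and put $r=(nb)^{-\sigma/2}$. In the detection problem replace $s$ by $2s$.

Separate the tuples $I$ with distinct entries from the others. This gives

$$\mathbf E\|\nabla^jF\|_2^2=(n\mathcal E(\rho))^j+O(n^{j-1}),\qquad1\le j\le\sigma .$$

The squared Lipschitz constant of $\xi\mapsto\|\nabla^jF\|_2$ is at most $Cn^j(\max_ap_a)^{n-j}$. It tends to zero, because $S(\rho)>0$. So, in probability,

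$$\|\nabla^jF\|_2^2/(n\mathcal E(\rho))^j\to1,\qquad0\le j\le\sigma.\tag{13}$$

Thus $rF\in\mathcal W_n$ with probability tending to one.

In case (w), apply parts (a) and (c) of Lemma 5.1 with $\mathcal G_n=\mathcal W_n$, $M=e^{n(S(\rho)-\eta)}$ and $\eta$ small. Then let $b$ decrease to $\Lambda(s)$ or $\Lambda(2s)$ respectively.

In case (r) we localize the field. Write $S=S(\rho)$ and $D=D(\rho)$, and choose $\eta\in(0,S)$ with $S+D>s+3\eta$. Put

$$\ell(x)=n^{-1}\sum_k\log d_\rho(x_k),\qquad\chi=\chi_0(\ell).$$

Here $\chi_0$ is smooth with values in $[0,1]$, vanishes below $D-2\eta$, and equals 1 above $D-\eta$.

By the law of large numbers under the density $d_\rho^{\otimes n}$, we have $\mathbf E\|F-\chi F\|_2^2\to0$. Since $|\nabla^j\chi|\le Cn^{-1/2}$ for $1\le j\le\sigma$, Leibniz' rule and (13) show that $r\chi F\in\mathcal W_n$ with probability tending to one. By Markov's inequality,

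$$\mu^n\{\ell\ge D-2\eta\}\le\alpha:=e^{-n(D-2\eta)}.$$

Let $\mathcal G_n$ consist of the functions in $\mathcal W_n$ that vanish outside this set. Then

$$N\alpha\log(1+r^2/\alpha)\le CnN\alpha=o\big(e^{n(S-\eta)}\big).$$

So Lemma 5.1(b) applies. Letting $b\downarrow\Lambda_{\rm r}(s)$ completes case (r).

### 5.3 Hölder balls

Here the bound on $\nabla^\sigma F$ must be enforced at every point, with no loss in the constant. We use the following dimension-free truncation. For first-order truncations in Gaussian spaces see [1]. A tensor field with a distance cutoff is used for Lipschitz lower bounds in [13].

Put $Pg(x)=\mathbf Eg(x+\sqrt\tau\,\zeta)$, where $\tau>0$ and $\zeta$ is standard Gaussian in $\mathbb R^n$.

**Lemma 5.2.** *Let $G$ be smooth on $\mathbb R^n$, with bounded derivatives and $|G|\le m$. Let $c,\eta,\kappa>0$, and put $B=(|\nabla^\sigma G|-c)_+$ and $L_j=m\sqrt{j!}\,\tau^{-j/2}$. There is a smooth function $f$, periodic if $G$ is periodic, such that everywhere*

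$$|\nabla^jf|\le L_j\ \ (j\ge0),\qquad|\nabla^\sigma f|\le c+\eta+2L_\sigma/\kappa,\qquad|f-P^2G|\le m\eta^{-2}e^{\kappa^2}P^2(B^2).$$

**Proof.** We use two standard inequalities:

$$|\nabla^jPg|^2\le j!\,\tau^{-j}P(g^2),\qquad(Pg(y))^2\le e^{|x-y|^2/\tau}P(g^2)(x).\tag{14}$$

The first is Bessel's inequality for the Hermite polynomials of degree $j$. The second is the Cauchy–Schwarz inequality for a Gaussian likelihood ratio.

Put

$$g=PG,\qquad U=\{PB>\eta\},\qquad\chi=\min\Big(1,\frac{\operatorname{dist}(\cdot,U)}{\kappa\sqrt\tau}\Big),\qquad f=P(\chi g),$$

with $\chi=1$ if $U$ is empty. The first assertion follows from (14).

We have $|\nabla^\sigma g|\le\min(L_\sigma,\ c+PB)$. Since $\chi$ vanishes on $U$, it follows that $\chi|\nabla^\sigma g|\le c+\eta$ everywhere.

Fix $x$ and let $\bar\chi$ be the number $P\chi(x)$. The Gaussian Poincaré inequality gives $P((\chi-\bar\chi)^2)(x)\le\kappa^{-2}$. At the point $x$,

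$$\nabla^\sigma f=P(\chi\nabla^\sigma g)+P\big((\bar\chi-\chi)\nabla^\sigma g\big)+\nabla^\sigma P\big((\chi-\bar\chi)g\big).$$

The three terms have norms at most $c+\eta$, $L_\sigma/\kappa$ and $L_\sigma/\kappa$, the last by (14). This proves the second assertion.

If $\chi(x)<1$, there is $y\in U$ with $|x-y|<\kappa\sqrt\tau$. Then (14) gives $P(B^2)(x)\ge\eta^2e^{-\kappa^2}$. Hence $1-\chi\le\eta^{-2}e^{\kappa^2}P(B^2)$. The third assertion follows from $|f-P^2G|\le mP(1-\chi)$. □

**Lemma 5.3.** *Let $b=b_n$ satisfy $\lambda:=nb\to\infty$. Let $u=u_n$ be smooth finite-dimensional maps on $\mathbb R$, periodic in the periodic case, such that*

$$|u|\equiv1,\qquad\int|u'|^2d\mu\le b,\qquad|u^{(j)}|^2\le C_j(b+b^j)\quad(j\ge1).\tag{15}$$

*Then the $L_2$-distance from the field (11) to $\lambda^{\sigma/2}\mathcal H_n$ tends to zero in probability.*

**Proof.** Fix $m\ge1$ and put $\tau=1/(m\lambda)$. The constants $C$ below do not depend on $m$. Let $x\sim\mu^n$ and $y=x+\sqrt{2\tau}\,\zeta$, where $x,\zeta,\xi$ are independent.

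*Step 1. For $1\le j\le\sigma$ and every $p<\infty$,*

$$\big(\lambda^{-j/2}|\nabla^jF(y)|-1\big)_+\to0\quad\text{in }L_p.\tag{16}$$

Condition on $y$. A tuple $I$ with $l<j$ different entries has $\operatorname{Var}\partial_IF(y)\le C(b^l+b^j)$. So the tuples with repetitions contribute at most $C(\lambda^{j-1}+\lambda^j/n)=o(\lambda^j)$ to the mean of $|\nabla^jF(y)|^2$.

Since $u\perp u'$, the derivatives that correspond to different $j$-element sets are independent Gaussian variables. Their variances are $\prod_{i\in I}|u'(y_i)|^2\le Cb^j$. So the remaining part of $|\nabla^jF(y)|^2$ has mean at most $(\sum_i|u'(y_i)|^2)^j$ and variance at most $C\lambda^{2j}n^{-j}$.

Next,

$$\mathbf E|u'(y_1)-u'(x_1)|^2\le C(b+b^2)\tau=o(b).$$

The independent variables $|u'(y_i)|^2/b$ are therefore uniformly bounded and have means at most $1+o(1)$. This proves (16) in probability. All moments of $\lambda^{-j/2}|\nabla^jF(y)|$ are bounded, because the vector is conditionally Gaussian with bounded second moment. So (16) follows.

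*Step 2. Truncation.* Put $G=\phi(F)$, where $\phi(z)=m\tanh(z/m)$. Then $|\phi'|\le1$ and $|\phi^{(i)}|\le C/m$ for $2\le i\le\sigma$. By the chain rule,

$$|\nabla^\sigma G|\le|\nabla^\sigma F|+\frac Cm\sum_{l\ge2}\ \sum_{j_1+\dots+j_l=\sigma}\ \prod_{i=1}^l|\nabla^{j_i}F|,$$

where all $j_i\ge1$. Take $c=(1+C/m)\lambda^{\sigma/2}$ with $C$ large enough. By (16), the excess $B=(|\nabla^\sigma G|-c)_+$ satisfies

$$\mathbf E\int P^2(B^2)\,d\mu^n=\mathbf EB(y)^2=o(\lambda^\sigma).$$

Apply Lemma 5.2 with $\eta=\lambda^{\sigma/2}/m$ and $\kappa=m^{2+\sigma/2}$. The resulting $f$ has $|\nabla^\sigma f|\le(1+C/m)\lambda^{\sigma/2}$. For $j<\sigma$ we have $L_j=o(\lambda^{\sigma/2})$. So $f/(1+C/m)\in\lambda^{\sigma/2}\mathcal H_n$ for large $n$. Moreover $|f-P^2G|\le2m$ and $\mathbf E\|f-P^2G\|_1\to0$, so $\mathbf E\|f-P^2G\|_2^2\to0$.

*Step 3. Comparison with $F$.* For $c_k\in[-1,1]$ one has $1-\prod c_k\le\sum(1-c_k)$. Taking $c_k=\langle u(x_k),u(y_k)\rangle$, we obtain

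$$\mathbf E\|P^2G-G\|_2^2\le\mathbf E(F(y)-F(x))^2\le\sum_k\mathbf E|u(y_k)-u(x_k)|^2\le Cnb\tau=C/m .$$

Each $F(x)$ is standard normal, so $\mathbf E\|G-F\|_2^2\le C/m$.

Thus the mean square distance from $F$ to $\lambda^{\sigma/2}\mathcal H_n$ has upper limit at most $C/m$. Since $m$ is arbitrary, the lemma follows. □

Now fix $b>\Lambda_{\rm h}(s)$ and take a regular flat state from Lemma 3.3. Extend its map $u$ to $\mathbb R$ with $|u|=1$ and bounded derivatives. On the circle this is the periodic extension. On the interval, extend $u$ smoothly to a neighbourhood and normalize it. Then compose it with a smooth map of $\mathbb R$ into that neighbourhood which is the identity on $[0,1]$ and is constant near each of $\pm\infty$.

Condition (15) holds. Apply Lemma 5.1(a) with $\mathcal G_n=\mathcal H_n$, $r=(nb)^{-\sigma/2}$ and $M=e^{n(S(\rho)-\eta)}$, and let $b\downarrow\Lambda_{\rm h}(s)$. For detection, replace $s$ by $2s$ and use Lemma 5.1(c). Theorems 2 and 3 are proved. □

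## 6 Proof of Theorems 4, 5

### 6.1 Proof of Theorem 4

Let $\nu(\lambda)$ be the number of eigenvalues below $\lambda$ of the form $\|\nabla f\|_2^2$. For every $t>0$,

$$\nu(nb)\le\big(e^{tb}Z(t)\big)^n.\tag{17}$$

Suppose that all $\partial_If$ of order less than $\sigma$ are orthogonal to the corresponding eigenfunctions. Then $\|\nabla^\sigma f\|_2^2\ge\lambda^\sigma\|f\|_2^2$. These are at most $\sigma n^\sigma\nu(\lambda)$ linear conditions.

By the min–max principle [4], the form $\|\nabla^\sigma f\|_2^2$ has at most that many eigenvalues below $\lambda^\sigma$. Take $\lambda=nb$ and $r=(nb)^{-\sigma/2}$. The corresponding spectral projection $\Pi$ satisfies

$$\sup_{f\in\mathcal W_n}\|f-\Pi f\|_2\le r,\qquad\operatorname{rank}\Pi\le\sigma n^\sigma\nu(nb).$$

Put $\iota=1$ for estimation and $\iota=2$ for detection. In each part we define $b_*$ so that $(nb_*)^{-\sigma/2}$ is the asserted rate, and take $b=cb_*$ with $c$ fixed. It suffices to check two facts.

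(i) If $c<1$, then $n^\sigma\nu(nb)=o((Nr^2)^\iota)$.

(ii) If $c>1$, there are maps $u$ satisfying (15) and an admissible $M$ with $(Nr^2)^\iota=o(M)$.

Indeed, (i) gives the upper bounds, by the estimator $\Pi X$ and by (10). Fact (ii) gives the lower bounds, by Lemmas 5.1 and 5.3. We then let $c\to1$.

**Part (1).** Put

$$b_*=\frac{\iota\lambda_1\log N}{n\log(n/\log N)} .$$

Then $b\to0$ and $nb\to\infty$. Both $n$ and $r$ are $N^{o(1)}$, and

$$\lambda_1^{-1}nb\log(1/b)\sim c\,\iota\log N .$$

For $t=\lambda_1^{-1}\log(1/b)$ we have $Z(t)=1+O(b)$. So (17) gives (i).

For (ii), extend $e_1$ to $\mathbb R$ with bounded derivatives, periodically in the periodic case. Take

$$u=(\cos\beta e_1,\ \sin\beta e_1),\qquad\beta^2=b/\lambda_1 .$$

Then (15) holds. The state has two nonzero eigenvalues, and the smaller one is $p\sim\beta^2$. Since $np\to\infty$, this eigenvalue occurs $(1+o(1))np$ times among $p_{a_1},\dots,p_{a_n}$, in probability. Hence $M=N^{c'\iota}$ is admissible for $1<c'<c$, which proves (ii).

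**Part (2).** Put

$$b_*=(2\pi/e)\,N^{2\iota/(n+2\iota\sigma)}\to\infty .$$

Direct substitution gives

$$(eb/2\pi)^{n/2}=c^{n/2}e^{o(n)}(Nr^2)^\iota.\tag{18}$$

On both the circle and the interval, $Z(t)\le1+(4\pi t)^{-1/2}$. So (17) with $t=1/(2b)$ gives $\nu(nb)\le(eb/2\pi)^{n/2}e^{o(n)}$. By (18) this proves (i).

For (ii), fix a large $T$ and put $L=\sqrt b/(2\pi)$. Let $p_a$ be proportional to $e^{-a^2/2L^2}$ on the integers $|a|\le TL$. Take the flat state with kernel $\sum_ap_a\cos2\pi a(x-y)$. Its eigenvalues are the $p_a$, and $|u^{(j)}|^2=\sum_ap_a(2\pi a)^{2j}$. So (15) holds for large $n$.

The variables $-\log p_{a_k}-\log L$ are uniformly bounded. By Riemann sums, their mean tends to the differential entropy of the standard normal law conditioned on $[-T,T]$. This entropy tends to $\frac12\log2\pi e$ as $T\to\infty$.

Hence, for any $\eta>0$ and $T$ large enough, $M=(eb/2\pi)^{n/2}e^{-\eta n}$ is admissible. With $\eta<\frac12\log c$, relation (18) gives (ii). □

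### 6.2 Proof of Theorem 5

Use the energy $\sum_a[g_a]_\sigma^2$ in place of $\mathcal E$. It is again a sum of one-variable energies. The one-variable form has eigenvalues of order $a^{2\sigma}$, and

$$\|g\|_\infty^2\le C\big(\|g\|_2^2+\|g^{(\sigma)}\|_2^2\big).$$

So Lemmas 3.1–3.3 and 4.1 hold with the same proofs, with $H^\sigma$ in place of $H^1$. In particular, the minima are attained.

*Upper bounds.* Define $\mathcal C_n$ by requiring the trace and the new energy to be at most 1. In case (h) require also $\|d_\Sigma\|_2\le1$. Apply Lemma 4.1 directly to $A=Q$ on any subsequence with $\operatorname{tr}Q\ge c/n$. This gives

$$\limsup\ n\operatorname{tr}Q\le1/\Lambda^{(\sigma)}(s),$$

which replaces Lemma 4.2. Sections 4.2 and 4.3 then apply, the latter with $r=(n\Lambda^{(\sigma)}(2s))^{-1/2}$.

*Lower bounds.* Take $b>\Lambda^{(\sigma)}(s)$, with $2s$ in place of $s$ for detection. Take a regular state from Lemma 3.3, of energy $b'<b$, and put $r=(nb)^{-1/2}$. We have $\mathbf E[F]_\sigma^2=nb'$. As in (13), $[F]_\sigma^2/n\to b'$ in probability. Hence $rF\in\mathcal V_n$ with probability tending to one, and Lemma 5.1 settles case (w).

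In case (r) use the cutoff $\chi$ of Section 5.2. It satisfies $|\partial_k^j\chi|\le C/n$ for $1\le j\le\sigma$. So $[\chi F]_\sigma\le[F]_\sigma+o(1)$ in probability, and Lemma 5.1(b) applies as before.

In case (h) put $G=m\tanh(F/m)$ with $m=n^{1/4}$. Since $|u|=1$, the variables $\partial_k^jF(x)$, $j\le\sigma$, are Gaussian with uniformly bounded variances. By the chain rule,

$$[G]_\sigma\le[F]_\sigma+\Xi/m,\qquad\mathbf E\,\Xi^2\le Cn .$$

Also $r|G|\le1$ for large $n$, and $\mathbf E\|G-F\|_2^2\to0$. So $rG\in\mathcal F_n$ with probability tending to one, and Lemma 5.1 applies.

*States of zero energy.* On the interval these are the states supported on the polynomials of degree less than $\sigma$. Their largest entropy is $\log\sigma$. A sum of squares of real polynomials is constant only if each of them is constant. So a flat state of zero energy has $S=0$. This proves the assertions about the positivity of $\Lambda_{\rm w}^{(\sigma)}$ and $\Lambda_{\rm h}^{(\sigma)}$.

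Finally let $s<\log\sigma$. Apply Lemma 5.1(a) with $r=1$, $M=\sigma^n$ and the state of zero energy and entropy $\log\sigma$. This gives $\liminf R(\mathcal V_n)\ge1$. The zero estimator gives $R(\mathcal V_n)\le1$. □

## References

[1] Ambrosio, L., Bruè, E. and Trevisan, D. (2018). Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. Adv. Math., 339, 426–452.

[2] Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). Concentration Inequalities. Oxford University Press.

[4] Davies, E.B. (1995). Spectral Theory and Differential Operators. Cambridge University Press.

[5] Donoho, D.L., Liu, R.C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. Ann. Statist., 18, 1416–1437.

[6] Ermakov, M.S. (1990). Minimax detection of a signal in a Gaussian white noise. Theory Probab. Appl., 35, 667–679.

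[7] Fan, K. (1953). Minimax theorems. Proc. Nat. Acad. Sci. USA, 39, 42–47.

[8] Ingster, Yu. and Suslina, I. (2004). On estimation and detection of smooth high-dimensional function. WIAS Preprint No. 960, Berlin.

[9] Korostelev, A.P. (1993). An asymptotically minimax regression estimator in the uniform norm up to an exact constant. Theory Probab. Appl., 38, 737–743.

[10] Kühn, T., Mayer, S. and Ullrich, T. (2016). Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings. SIAM J. Numer. Anal., 54, 3625–3647.

[11] Lepski, O.V. and Tsybakov, A.B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. Probab. Theory Related Fields, 117, 17–48.

[12] Lindblad, G. (1975). Completely positive maps and entropy inequalities. Comm. Math. Phys., 40, 147–151.

[13] Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

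[14] Lu, W., Ding, J., Zhang, H. and Lin, Q. (2024). On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915.

[15] Mazo, J.E. and Odlyzko, A.M. (1990). Lattice points in high-dimensional spheres. Monatsh. Math., 110, 47–61.

[16] Mermin, N.D. (1965). Thermal properties of the inhomogeneous electron gas. Phys. Rev., 137, A1441–A1443.

[17] Pinsker, M.S. (1980). Optimal filtration of square-integrable signals in Gaussian noise. Problems Inform. Transmission, 16, 120–133.

[18] Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. Ann. Statist., 36, 1957–1982.

[19] Schumacher, B. (1995). Quantum coding. Phys. Rev. A, 51, 2738–2747.

[20] Simon, B. (2005). Trace Ideals and Their Applications, 2nd ed. American Mathematical Society.

[21] Wei, Y., Wainwright, M.J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. Ann. Statist., 47, 994–1024.
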